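# The Price of Sparsity-Agnostic Learning in Contextual Bandits, for Every Arm Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear contextual bandits whose parameter has an unknown number $s$ of non-zero entries. Existing policies that lose nothing by not knowing $s$ assume that the arms are drawn from a symmetric or otherwise diverse distribution. We determine what can be achieved under an *arbitrary* assumption on that distribution, in the worst case over the associated feature maps. Each assumption has an explicit modulus $\omega$. Up to logarithmic factors, a policy with regret $B$ on 1-sparse problems must have regret $T\omega(s/T,s/B)$ on some $s$-sparse problem. A single policy, told neither $s$ nor the assumption, matches this trade-off for all $s$ at once. As a consequence, regret $\widetilde O(\sqrt{sT})$ is attainable without knowledge of $s$ if and only if the greedy policy attains it. We also compute the trade-off for symmetric and for independent arms. For example, with $K$ i.i.d. arms, the best regret compatible with $\widetilde O(\sqrt T)$ at $s=1$ is $s^{1-1/K}\sqrt T$, for $s\le\sqrt T$.

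## 1 Introduction

In a sparse linear contextual bandit, an agent repeatedly chooses among $K$ arms, each described by $d$ features. Only $s$ of the features affect the mean reward. An agent that knows $s$ can use it to decide how much to explore, and obtains regret $\widetilde O(\sqrt{KsT})$ over $T$ rounds. In applications $s$ is rarely known.

Oh, Iyengar and Zeevi (2021) showed that this knowledge is sometimes unnecessary. Their policy is greedy with respect to a Lasso estimate. With two arms, it has regret $\widetilde O(\sqrt{sT})$ under a restricted eigenvalue condition, provided the arm distribution satisfies *relaxed symmetry*. For $K\ge3$ their analysis also needs a *balanced covariance* condition. For general i.i.d. arms, they bound the constant in that condition by a quantity exponential in $K$.

Their work leaves two questions. The first is whether such conditions belong to the problem or only to the greedy policy. A more elaborate policy might adapt to $s$ under much weaker assumptions. The second is raised in their concluding section. Ordinary minimax regret cannot measure adaptation, because nature simply picks the largest sparsity allowed. What, then, is an optimal sparsity-agnostic policy?

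We answer both questions by describing all achievable *regret profiles*. The regret profile of a policy is its worst-case regret as a function of $s$. There are three main results.

**(a) The optimal profiles, for every arm distribution.** For any family of arm distributions and any linear space of features, we define a modulus $\omega$. Up to logarithmic factors and an additive $s$, the Pareto-optimal profiles are among
$$s\longmapsto B+T\,\omega(s/T,\,s/B),\qquad B\ge1 .$$
One policy with the single tuning parameter $B$ attains each of these, without knowing the family (Theorem 1). The matching lower bound holds for all policies (Theorem 2).

**(b) Adaptation is possible exactly when exploration is unnecessary.** For any $\alpha\in(0,1)$, some policy has regret $\widetilde O(s^\alpha T^{1-\alpha})$ for all $s$ if and only if the greedy policy does (Theorem 3). A diversity condition is therefore necessary for *every* sparsity-agnostic policy with such a guarantee.

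**(c) Explicit prices.** We evaluate $\omega$ for symmetric and for independent arms (Theorem 4). Suppose a policy has regret $\widetilde O(\sqrt T)$ at $s=1$. At sparsity $s\le\sqrt T$, the unavoidable factor over $\sqrt{sT}$ is $s^{1/2-1/K}$ for i.i.d. arms, and $\min\{\sqrt s,2^{K/2}\}$ for symmetric i.i.d. arms. For $K\ge3$, symmetry alone does not help at all.

The results are statistical. Our policy enumerates sparse models and does not run in polynomial time. We treat the identity link and need no compatibility or eigenvalue condition.

Section 2 reviews earlier work, and Sections 3 and 4 give the model and the policy. Section 5 states the upper and lower bounds and outlines their proofs. Sections 6 and 7 contain (b) and (c). Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Review

**Sparse bandits.** The policies of Bastani and Bayati (2020) and Kim and Paik (2019) use $s$ to schedule exploration. Sparsity-agnostic guarantees were obtained by Oh et al. (2021), Ariu et al. (2022) and Chakraborty et al. (2023). All three assume a form of diversity, related to the condition of Bastani et al. (2021). Ichikawa et al. (2024) give further sufficient conditions for the greedy policy. Lee et al. (2025) weaken the diversity assumption but again use $s$, and they point out this tension. Slivkins et al. (2025) characterize when the greedy policy has sublinear regret on a finite reward class. None of these papers shows that diversity is necessary for adapting to $s$. For adversarial arm sets, Jin et al. (2024) give agnostic bounds that are polynomial in $d$.

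**Model selection.** Pareto frontiers for bandits were studied by Lattimore (2015) and, for nested linear models, by Zhu and Nowak (2022). Foster et al. (2020) asked whether regret $(\log|\Pi|)^\alpha T^{1-\alpha}$ is possible simultaneously over nested policy classes $\Pi$.

The work closest to ours is that of Marinov and Zimmert (2021). They answer this question negatively and find the frontier $\max\{C,\log|\Pi|/C\}\sqrt T$ in the *worst case* over context distributions. In the stochastic setting, their lower bound is tight for proper algorithms, which select a policy before seeing the context. For general algorithms they prove a weaker impossibility result. We borrow their device of hiding the alternative behind random context bits and binary rewards. Our bounds are tight for each arm distribution separately, for sparse linear models, and for unrestricted policies.

**Complexity measures.** Our modulus is related to the modulus of continuity of Donoho and Liu (1991) and to the decision-estimation coefficient (Foster et al., 2021, 2023). The general upper and lower bounds for that coefficient differ by the estimation complexity of the class. Here that complexity is of order $s\log d$, the very quantity to which we want to adapt.

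### 2.2 Why does adapting to sparsity seem to need diversity?

Suppose the data so far agree with a 1-sparse model. The truth may instead be an $s$-sparse model that differs mainly on arms the agent seldom plays. If the difference on those arms has size $\delta$, about $s/\delta^2$ observations of them are needed to notice it.

The agent can obtain these observations in two ways. It can play arms that look suboptimal, but this adds to its regret if the 1-sparse model is correct. Or it can wait for rounds in which an informative arm also looks best. Diversity assumptions make the second source plentiful. The modulus of Section 5 measures the two sources together.

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a positive constant that may change from line to line, and is absolute unless stated otherwise. The notation $\widetilde O$ hides powers of $\log(dT)$. For $f,u\in\mathbb R^K$, define
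$$\mathrm{gap}_f(a)=\max_b f(b)-f(a),$$
$$g(f,u)=\max_a(f+u)(a)+\max_a(f-u)(a)-2\max_af(a).$$
Thus $g(f,u)$ is the regret of an $f$-optimal arm under $f+u$, plus its regret under $f-u$. It satisfies $0\le g(f,u)\le2\|u\|_\infty$ and $g(\kappa f,\kappa u)=\kappa g(f,u)$ for $\kappa>0$. We apply both definitions to functions by evaluating the functions on the $K$ available arms. All functions considered are assumed measurable.

### 3.2 Sparse Contextual Bandits

Fix $K\ge2$ and a set $\mathcal X$ of arm descriptions. An assumption on the arms is a pair $(\mathcal P,V)$, where

- $\mathcal P$ is any non-empty family of distributions on $\mathcal X^K$, possibly a single distribution;
- $V$ is any linear space of bounded functions on $\mathcal X$.

We write $V_1$ for the unit ball of $V$ in the supremum norm.

In round $t\in[T]$, where $T\ge3$, the agent observes a context $c_t=(Z_t,X_t)$. It consists of user covariates $Z_t$ and arms $X_t=(X_{t,1},\dots,X_{t,K})$. Contexts are drawn independently of the past from a fixed unknown law, under which the conditional distribution of $X_t$ given $Z_t$ lies in $\mathcal P$. For a function $f(z,x)$ and a context $c=(z,x_1,\dots,x_K)$, we write $f(c,a)=f(z,x_a)$.

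The agent knows a feature map $\varphi(z,x)\in[-1,1]^d$. The map is *admissible*, meaning that $\varphi_j(z,\cdot)\in V$ for all $j$ and $z$. The agent picks an arm $a_t$ and receives
$$Y_t=f^*(c_t,a_t)+\epsilon_t,\qquad f^*=\varphi^\top\beta^* .$$

**Assumption 1.** We have $\|\beta^*\|_\infty\le1$, and $\|f^*(Z_t,\cdot)\|_\infty\le1$ almost surely. Given the past, $c_t$ and $a_t$, the noise $\epsilon_t$ is centered and 1-sub-Gaussian.

An instance is *$s$-sparse* if $\|\beta^*\|_0\le s$, and we always take $s\in[T]$. The regret of a policy $\pi$ is
$$\mathcal R^\pi(T)=\mathbb E\sum_{t\le T}\mathrm{gap}_{f^*}(c_t,a_t).$$
For fixed $d$ and $T$, its *regret profile* $\mathsf R^\pi(s)$ is the supremum of $\mathcal R^\pi(T)$ over admissible feature maps and $s$-sparse instances.

If $V$ is the space of linear functions on the unit ball and $\varphi(z,x)=x$, this is the linear model of Oh et al. (2021). The other admissible maps for this $V$ add interactions between arm features and user covariates.

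### 3.3 Penalized Least Squares

Let $\ell=\log(6dT^2)$. For $\beta\in(T^{-2}\mathbb Z)^d\cap[-1,1]^d$, define the model
$$f_\beta(z,\cdot)=\frac{\varphi(z,\cdot)^\top\beta}{\max\{1,\|\varphi(z,\cdot)^\top\beta\|_\infty\}} .$$
Let $\mathcal F_k$ be the set of models with $\|\beta\|_0\le\min\{k,T\}$. Let $k(f)$ be the least $k\ge1$ with $f\in\mathcal F_k$. We use only three facts about these classes.

- **(F1)** Every model satisfies $f(z,\cdot)\in V_1$ for all $z$.
- **(F2)** $|\mathcal F_k|\le(3dT^2)^k=2^{-k}e^{k\ell}$.
- **(F3)** For an $s$-sparse instance, there is $f^\circ\in\mathcal F_s$ with $|f^\circ-f^*|\le2/T$ on all available arms, almost surely.

For (F3), rounding the non-zero entries of $\beta^*$ changes $f^*$ by at most $1/T$. The normalization then changes it by at most another $1/T$.

Given the data from a set of rounds, the estimator is
$$\hat f\in\arg\min_{f\in\mathcal F_T}\Big\{\sum_t\big(Y_t-f(c_t,a_t)\big)^2+9\,k(f)\,\ell\Big\}.\tag{1}$$

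## 4 Proposed Algorithm

Let $\mathcal K=\{2^j:0\le j\le\lceil\log_2T\rceil\}$ and $\Lambda=\{2^{-j}:2\le j\le\lceil\log_2T\rceil+5\}$.

> **Algorithm 1** (input: $B\ge1$)
>
> Set $f_1=0$. For epochs $m=1,2,\dots$, until round $T$ has been played:
>
> 1. For each $(k,\lambda)\in\mathcal K\times\Lambda$, play a block of $2^m$ rounds. At the start of the block, set
> $$f=f_m/16,\quad U=\{(f'-f'')/2:f',f''\in\mathcal F_k\},\quad L=2k\ell,\quad\Delta=6L/B,$$
> and $w(u)=1$ for all $u\in U$. In each round $t$ of the block:
>    - Propose an arm $a$ that maximizes
>    $$\frac{\sum_uw(u)\,u(c_t,a)^2}{\sum_uw(u)}-\Delta\,\mathrm{gap}_f(c_t,a).$$
>    - Play it, unless the block's total of $\mathrm{gap}_f$ would then exceed $B$. In that case play an arm with $\mathrm{gap}_f=0$.
>    - Multiply each $w(u)$ by $\exp\big(\lambda\,g(f,u)(c_t)-u(c_t,a_t)^2\big)$.
> 2. Let $f_{m+1}$ be the estimator (1) computed from the rounds of this epoch.

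**Discussion of the algorithm.** Each $u\in U$ is a possible estimation error at sparsity level $k$. Its weight rises in rounds where it would change the best arm, and falls in rounds where the played arm reveals it. Errors that greedy play already reveals lose their weight at no cost. The budget is therefore spent on the remaining ones. This is how the policy benefits from whatever diversity is present, without estimating the arm distribution.

Two ingredients are borrowed. Using multiplicative weights to meet many covering constraints under i.i.d. arrivals follows Devanur et al. (2011). The term $\lambda g$ resembles the bonus in Feel-Good Thompson sampling (Zhang, 2022).

## 5 Regret Analysis

### 5.1 The Modulus

**Definition 1.** A *local problem* is a triple $(P,f,\mu)$, where $P\in\mathcal P$, $f\in V_1$, and $\mu$ is a finitely supported distribution on $V_1$. With $X\sim P$ and $u\sim\mu$ independent, and $\sigma^2(x)=\mathbb E_\mu u(x)^2$, let
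$$G=\mathbb E\,g(f,u)(X),\qquad I_\Delta=\mathbb E\max_a\big[\sigma^2(X_a)-\Delta\,\mathrm{gap}_f(X,a)\big].$$
For $\eta,\Delta>0$, the *modulus* of $(\mathcal P,V)$ is
$$\omega(\eta,\Delta)=\sup\{G:\ (P,f,\mu)\text{ is a local problem with }I_\Delta\le\eta\}.$$

**Discussion of the definition.** The function $f$ is a simple reward model and $u$ is a hidden perturbation of it. The quantity $G$ is the cost per round of ignoring the perturbation. The quantity $I_\Delta\in[0,1]$ is the net information about $u$ available per round, when one unit of regret is charged as $\Delta$ units of information.

An agent that needs $s$ units of information in $T$ rounds, and can afford regret $B$, corresponds to $\eta=s/T$ and $\Delta=s/B$. The definition involves no policy and no feature map.

**Lemma 1 (Scaling).** The modulus is at most 2 and is non-decreasing in both arguments. For $\kappa\ge1$,
$$\omega(\kappa\eta,\Delta)\le\kappa\,\omega(\eta,\Delta)\qquad\text{and}\qquad\omega(\kappa^2\eta,\kappa\Delta)\le\kappa\,\omega(\eta,\Delta).$$
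Every local problem satisfies $G\le\omega(\eta,\Delta)(1+I_\Delta/\eta)$.

### 5.2 Matching Regret Bounds

**Theorem 1 (Upper bound).** For every $(\mathcal P,V)$, every admissible feature map and every $B\ge1$, Algorithm 1 satisfies
$$\mathcal R(T)\le C\log^3T\,\Big[B+s\ell+T\,\omega\Big(\frac{s\ell}T,\frac{s\ell}B\Big)\Big]\le C\,\ell\log^3T\,\Big[B+s+T\,\omega\Big(\frac sT,\frac sB\Big)\Big]$$
on every $s$-sparse instance, simultaneously for all $s\in[T]$.

**Theorem 2 (Lower bound).** Let $(\mathcal P,V)$ be arbitrary, $s\in[T]$, $B\ge1$ and $d\ge T^{20}\log K$. There are an admissible feature map of dimension $d$ and a 1-sparse instance with the following property. Every policy with regret at most $B$ on this instance has regret at least
$$\frac{T\,\omega(s/T,\,s/B)}{5000\sqrt{\log T}}-1$$
on some $s$-sparse instance with the same feature map. All rewards lie in $\{-1,1\}$.

**Corollary 1 (A complete class of policies).** Let $d\ge T^{20}\log K$. For every policy $\pi$ there is $B\ge1$ such that Algorithm 1 with input $B$ has profile at most
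$$C\,\ell\log^{7/2}T\,\big(\mathsf R^\pi(s)+s\big)\qquad\text{for all }s\in[T].$$

*Proof.* Take $B=\max\{1,\mathsf R^\pi(1)\}$, so that $B\le1+\mathsf R^\pi(s)$. Theorem 2 gives $T\omega(s/T,s/B)\le C\sqrt{\log T}\,(\mathsf R^\pi(s)+1)$. Now apply Theorem 1. ∎

**Discussion of the theorems.** In Corollary 1, the policy $\pi$ may be designed for $(\mathcal P,V)$, whereas Algorithm 1 uses neither. Consider any criterion that hedges across sparsity levels by aggregating the profile monotonically. Up to the losses in Corollary 1, optimizing it reduces to choosing the one number $B$. This is our answer to the question of Oh et al. (2021) about minimax criteria.

The same two theorems give the minimax regret for *known* $s$. It is $\inf_{B\ge1}[B+T\omega(s/T,s/B)]$, up to logarithmic factors and an additive $s$. The price of not knowing $s$ is that one $B$ must serve for all $s$.

The additive $s$ is harmless unless every function in $V$ is almost surely constant across the arms. In all other cases, taking $f=0$ and a fixed $u$ scaled by $\sqrt\eta$ shows that $\omega(\eta,\Delta)$ is at least a constant times $\sqrt\eta$ for $\eta\le1$. This constant depends on $(\mathcal P,V)$.

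### 5.3 Challenges and Proof Outlines

There are two main difficulties.

(i) For the upper bound, the best exploration rule depends on the whole context distribution, which is unknown. Rules such as inverse gap weighting (Foster and Rakhlin, 2020) treat each context separately. They pay for information that other contexts would supply for free.

(ii) For the lower bound, a policy sees the features before deciding whether to explore, so it can select informative rounds. We must show that this selection does not help it detect the perturbation.

#### 5.3.1 Upper Bound

The first lemma is a standard oracle inequality for complexity penalties (cf. Birgé and Massart, 2001). It holds for adaptively chosen arms.

**Lemma 2 (Oracle inequality).** On an $s$-sparse instance, let $\hat f$ be computed from a fixed set of consecutive rounds. With probability at least $1-1/T$, we have $k(\hat f)\le18s$, and $u=(\hat f-f^\circ)/2$ satisfies $\sum_tu(c_t,a_t)^2\le19s\ell$.

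The next lemma resolves (i). In one of the blocks, every error that remains unrevealed has a small effect on decisions. Its proof uses a supermartingale whose drift is controlled directly by Definition 1.

**Lemma 3 (Exploration).** Fix $k\in\mathcal K$ and a completed epoch with block length $n$. There is a deterministic $\lambda\in\Lambda$ such that the following holds in block $(k,\lambda)$ with probability at least $1-2/T$. Every $u\in U$ with $\sum_tu(c_t,a_t)^2\le10L$ satisfies
$$n\,\mathbb E_c\,g(f,u)(c)\le112L+832\,n\,\omega(L/n,\Delta),$$
where $c$ is a fresh context.

Exploration is designed around $f_m$ rather than the truth. The last lemma shows that the resulting error contracts from one epoch to the next. It is a pointwise form of the induction of Simchi-Levi and Xu (2022); see also Qin and Zhang (2026).

**Lemma 4 (Transfer).** Let $f^\circ,f_1,f_2,\ldots\in[-1,1]^K$ and $u_m=(f_{m+1}-f^\circ)/2$. Define $h_1=2$ and $h_{m+1}=\frac13h_m+\frac83\,g(f_m/16,u_m)$. Then, for all $m$ and $a$,
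$$\mathrm{gap}_{f^\circ}(a)\le2\,\mathrm{gap}_{f_m}(a)+h_m .$$

#### 5.3.2 Lower Bound

Take a nearly extremal local problem. Up to a common scale, the 1-sparse instance has mean reward $f$, and the alternatives have mean reward $f+Wu$. Here $W$ is a normalized sum of about $s$ random signs, hidden among polynomially many user covariates.

On the 1-sparse instance, a policy with regret $B$ collects $\widetilde O(TI_\Delta+\Delta B)=\widetilde O(s)$ units of information. After scaling, this is $O(1)$ per hidden sign. To resolve (ii), we reveal the locations of all the hidden signs but one. The remaining sign changes $W$ by the same amount in absolute value in every round, so selecting rounds cannot increase the second moment of its likelihood ratio. Its posterior therefore stays spread out, and the policy cannot predict $W$ at all. The rewards then look just as they do on the 1-sparse instance.

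## 6 When Is Adaptation Free?

The *greedy policy* uses epochs of $2^m$ rounds. It starts from $f_1=0$ and computes $f_{m+1}$ from epoch $m$ by (1). In epoch $m$ it plays uniformly among the arms with $\mathrm{gap}_{f_m}\le1/T$. It has no exploration parameter.

A policy *attains exponent $\alpha$* if, for some $C$, its regret is at most $Cs^\alpha T^{1-\alpha}\log^C(dT)$ for all $T$, all admissible feature maps, all $s\in[T]$ and all $s$-sparse instances. The policy is given $T$ and $\varphi$ but not $s$. In this section and Appendix D, constants may depend on $K$, $\mathcal P$, $V$ and $\alpha$.

**Theorem 3.** For every $(\mathcal P,V)$ and $\alpha\in(0,1)$, the following are equivalent.

1. Some policy attains exponent $\alpha$.
2. The greedy policy attains exponent $\alpha$.
3. There is $C$ such that, for all $P\in\mathcal P$, $f,u\in V_1$ and $\tau\in(0,1/3]$,
$$\mathbb E\Big[\max_au(X_a)-\min_au(X_a)\Big]\le C\log^C(1/\tau)\Big(\tau+\mathbb E\max_{a:\ \mathrm{gap}_f(X,a)\le\tau}u(X_a)^2\Big)^{\alpha}.\tag{2}$$

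**Discussion of Theorem 3.** The main point is that statement 1 implies statement 2. At $\alpha=1/2$, it says that if the greedy policy misses the rate $\widetilde O(\sqrt{sT})$, then so does every sparsity-agnostic policy, however it explores. A policy that is told $s$ always achieves this rate (Section 7).

For linear $V$, Oh et al. (2021) use relaxed symmetry and balanced covariance to show that the Gram matrix of the greedy arm dominates a multiple of the Gram matrix of all arms. By the Cauchy–Schwarz inequality, such domination implies (2) with $\alpha=1/2$. Inequality (2) is thus the part of their assumptions that no policy can do without.

## 7 Symmetric and Independent Arms

Let $\mathcal X=[-1,1]^p$ with $p\ge2$. Let $V$ be any space of bounded odd functions that contains the linear ones. *Relaxed symmetry* with constant $\nu\ge1$ means that $P(-E)\le\nu P(E)$ for all events $E\subseteq\mathcal X^K$. Write $\bar\Delta=\min\{\Delta,1\}$.

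| | Family $\mathcal P$ | $\psi(\eta,\Delta)$ | Order of $T\psi(s/T,s/\sqrt T)$, $s\le\sqrt T$ |
|---|---|---|---|
| A | $K=2$, relaxed symmetry | $\sqrt\eta+\min\{\bar\Delta,\sqrt{\nu\eta}\}$ | $\sqrt{sT}\,\min\{\sqrt s,\sqrt\nu\}$ |
| B | $K\ge3$, exact symmetry ($\nu=1$) | $\sqrt\eta+\bar\Delta$ | $s\sqrt T$ |
| C | $K$ symmetric i.i.d. arms | $\sqrt\eta+\min\{\bar\Delta,\sqrt{2^K\eta}\}$ | $\sqrt{sT}\,\min\{\sqrt s,2^{K/2}\}$ |
| D | $K$ i.i.d. arms | $\sqrt\eta+\eta^{1/K}\bar\Delta^{1-2/K}$ | $s^{1-1/K}\sqrt T$ |

**Theorem 4.** In each row, $\psi/C\le\omega\le CK\psi$ for all $\eta\in(0,1]$ and $\Delta>0$, except that the upper bound has an extra factor $\log(e/\eta)$ in row D when $K=2$. Moreover, every $(\mathcal P,V)$ satisfies $\omega\le2K\bar\Delta+3\sqrt{K\eta}$.

These rates do not rely on user covariates. In the *plain model*, the agent sees only vectors $X_{t,a}\in[-1,1]^d$, whose joint law satisfies the condition of the given row. The mean reward is $X_{t,a}^\top\beta^*$, where $\|\beta^*\|_\infty\le1$ and $|X_{t,a}^\top\beta^*|\le1$ almost surely.

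**Corollary 2.** Let $K\le T$ and $d\ge T^{20}\log K$. In the plain model, for each row and each $B\ge1$:

- some policy has regret $\widetilde O\big(B+KT\psi(s/T,s/B)\big)$ for all $s\in[T]$;
- every policy with regret at most $B$ on all 1-sparse instances has, for each $s\in[T]$, regret at least $T\psi(s/T,s/B)/(C\sqrt{\log T})-1$ on some $s$-sparse instance.

**Discussion of the rates.** With $s$ known, the choice $B=\sqrt{KsT}$ gives regret $\widetilde O(\sqrt{KsT})$ for every arm distribution. For fixed $K$, the last column of the table is the best regret available to a policy with regret $\widetilde O(\sqrt T)$ at $s=1$.

Row A shows that the optimal dependence on the asymmetry constant is $\sqrt\nu$. Row B matches the bound that holds with no assumption, so some condition beyond symmetry is indispensable when $K\ge3$. By row D, two i.i.d. arms need no symmetry, while each further arm raises the exponent of $s$.

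Row C concerns the exponential factor in the analysis of Oh et al. (2021), which they attributed to looseness. At the rate $\sqrt{sT}$, no policy avoids such a factor. To see this, let $T=8^K$, and suppose a policy has regret at most $A\sqrt{sT}$ for all $s$, where $A\le2^{K/2}$. Corollary 2 with $s=B=4^K$ gives $A\ge2^{K/2}/(C\sqrt K)-1$.

## 8 Concluding Remarks

One modulus describes, for any assumption on the arms, how regret at low sparsity trades against regret at high sparsity. We close with a consequence and two limitations.

**A minimax criterion.** One natural way to force hedging is to minimize $\max_s\mathsf R^\pi(s)/\sqrt{sT}$. For a fixed number $K$ of i.i.d. arms, row D reduces this to minimizing
$$\max\{B/\sqrt T,\ (T/B)^{1/2-1/K}\},$$
since the worst sparsity for the second term is $s\approx B$. The value is $T^{(K-2)/(6K-4)}$, up to logarithmic factors.

**Scope of the lower bound.** Theorem 2 is a worst-case statement over admissible feature maps of polynomial dimension, and it uses binary rewards. A particular feature map, or a known noise distribution, may be easier.

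**Computation.** Algorithm 1 keeps a weight for each pair of sparse models. We do not know whether its guarantee for every arm distribution can be obtained from a regression oracle alone.

## Appendix A. Proofs of Lemmas for Theorem 1

We use two elementary facts. First, for $x,y\in[0,1]$,
$$e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2.\tag{3}$$
Second, if $\zeta_1,\dots,\zeta_n\in[0,b]$ are i.i.d., then with probability at least $1-\delta$,
$$n\,\mathbb E\zeta_1\le2\sum_t\zeta_t+2b\log(1/\delta).\tag{4}$$
This follows from $\mathbb Ee^{-\zeta_1/b}\le e^{-\mathbb E\zeta_1/(2b)}$ and Markov's inequality.

### A.1 Proof of Lemma 1

We have $g\le2$, and $I_\Delta$ is non-increasing in $\Delta$. This gives the first sentence of the lemma.

Replace $\mu$ by its mixture with the point mass at $0$, giving weight $1/\kappa$ to $\mu$. This divides $G$ and $\sigma^2$ by $\kappa$. Since gaps are non-negative, the new $I_\Delta$ is at most the old one divided by $\kappa$. This proves the first inequality.

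Dividing $f$ and every $u$ by $\kappa$ divides $G$ by $\kappa$, and the new $I_\Delta$ equals the old $I_{\kappa\Delta}$ divided by $\kappa^2$. This proves the second inequality.

The last claim is immediate if $I_\Delta\le\eta$. Otherwise it follows from the first inequality with $\kappa=I_\Delta/\eta$. ∎

### A.2 Proof of Lemma 2

For a model $f$, let
$$D_f=\sum_t(f-f^*)(c_t,a_t)^2,\qquad M_f=\sum_t\epsilon_t\,(f-f^*)(c_t,a_t).$$
Sub-Gaussianity gives $\mathbb E\exp(\pm M_f/2-D_f/8)\le1$. Hence $|M_f|\le D_f/4+4k(f)\ell$, except with probability $2e^{-2k(f)\ell}$. By (F2), these probabilities sum over all models to at most $2e^{-\ell}\le1/T$.

The objective in (1), minus $\sum_t\epsilon_t^2$, equals $D_f-2M_f+9k(f)\ell$. On the good event, it lies between $D_f/2+k(f)\ell$ and $3D_f/2+17k(f)\ell$. By (F3), $D_{f^\circ}\le4/T$. Comparing $\hat f$ with $f^\circ$ gives
$$D_{\hat f}/2+k(\hat f)\ell\le6/T+17s\ell\le18s\ell .$$
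Thus $k(\hat f)\le18s$ and $\sum_tu(c_t,a_t)^2\le(D_{\hat f}+D_{f^\circ})/2\le19s\ell$. ∎

### A.3 Proof of Lemma 3

Condition on the history before the block, and number its rounds $1,\dots,n$. Put $\eta=L/n\ge1/T$ and $\omega=\omega(\eta,\Delta)$. Let $\lambda$ be the largest element of $\Lambda$ with $\lambda\omega\le\eta/16$. It exists because $\omega\le2$ and $\min\Lambda\le1/(32T)$. By maximality,
$$1/\lambda\le4+32\,\omega/\eta.\tag{5}$$

First consider the run, on the same contexts, that always plays the proposed arm. Let $\mu_t$ be the normalized weights before round $t$, and $\Phi_t$ the sum of the weights. Define
$$\bar g_t=\mathbb E_{u\sim\mu_t}\,g(f,u)(c_t)\in[0,2],$$
$$i_t=\max_a\big[\mathbb E_{u\sim\mu_t}u(c_t,a)^2-\Delta\,\mathrm{gap}_f(c_t,a)\big]\in[0,1],$$
$$S_t=\log\Phi_t+\frac\Delta2\sum_{t'<t}\mathrm{gap}_f(c_{t'},a_{t'}).$$
Since $\lambda\le1/4$, inequality (3) gives
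$$\Phi_{t+1}/\Phi_t\le1+2\lambda\bar g_t-\tfrac12\mathbb E_{u\sim\mu_t}u(c_t,a_t)^2 .$$
The arm $a_t$ attains the maximum in $i_t$. Therefore $S_{t+1}-S_t\le2\lambda\bar g_t-i_t/2$, and (3) again gives
$$e^{S_{t+1}-S_t}\le1+4\lambda\bar g_t-i_t/4 .$$

Now condition on the past and on $Z_t=z$. By (F1), the conditional law of $X_t$, the function $f(z,\cdot)$, and the law of $u(z,\cdot)$ under $\mu_t$ form a local problem. Its quantities $G$ and $I_\Delta$ are the conditional means of $\bar g_t$ and $i_t$. By Lemma 1, the conditional mean of $e^{S_{t+1}-S_t}$ is at most
$$1+4\lambda\omega\,(1+I_\Delta/\eta)-I_\Delta/4\le1+\eta/4 .$$
Since $|U|\le e^L$, we obtain $\mathbb Ee^{S_{n+1}}\le e^{5L/4}$. So $S_{n+1}\le3L$ with probability at least $1-e^{-L}$. On this event, every $u\in U$ satisfies
$$\lambda\sum_tg(f,u)(c_t)+\frac\Delta2\sum_t\mathrm{gap}_f(c_t,a_t)\le\sum_tu(c_t,a_t)^2+3L.\tag{6}$$

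Taking $u=0$ shows that the total gap is at most $6L/\Delta=B$. Hence, on this event, the budget rule never intervenes, and the actual run coincides with the one just analyzed.

By (4) and a union bound, with probability at least $1-e^{-L}$, all $u\in U$ satisfy
$$n\,\mathbb E_c\,g(f,u)(c)\le2\sum_tg(f,u)(c_t)+8L .$$
If $\sum_tu(c_t,a_t)^2\le10L$, then (6) and (5) bound the right side by
$$26L/\lambda+8L\le112L+832\,n\omega .$$
Finally, $e^{-L}\le1/T$. ∎

### A.4 Proof of Lemma 4

Write $\Gamma=\mathrm{gap}_{f^\circ}$ and $\Gamma_m=\mathrm{gap}_{f_m}$. We show by induction that
$$\Gamma\le2\Gamma_m+h_m\qquad\text{and}\qquad\Gamma_m\le2\Gamma+h_m .$$
Both hold for $m=1$, because gaps are at most 2.

Let $e=f_{m+1}-f^\circ$ and $\gamma=2g(f_m/16,u_m)=g(f_m,8e)/8$. For any arms $a$ and $b$, the definition of $g$ gives
$$g(f_m,8e)\ge8e(a)-8e(b)-\Gamma_m(a)-\Gamma_m(b).$$
With the induction hypothesis, this yields
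$$e(a)-e(b)\le\gamma+\tfrac14\big(\Gamma(a)+\Gamma(b)+h_m\big).$$
Let $a^\circ$ maximize $f^\circ$ and let $\hat a$ maximize $f_{m+1}$. Then
$$\Gamma(a)\le\Gamma_{m+1}(a)+e(a)-e(a^\circ)\le\Gamma_{m+1}(a)+\gamma+\tfrac14\big(\Gamma(a)+h_m\big),$$
$$\Gamma_{m+1}(a)=\Gamma(a)-\Gamma(\hat a)+e(\hat a)-e(a)\le\tfrac54\Gamma(a)+\gamma+\tfrac14h_m .$$
Since $h_{m+1}=\frac43(\gamma+h_m/4)$, both claims hold for $m+1$. ∎

## Appendix B. Proof of Theorem 1

Let $J=|\mathcal K||\Lambda|\le C\log^2T$. Let $\bar m\le C\log T$ be the index of the last epoch, which may be incomplete. Take the least $k\in\mathcal K$ with $k\ge\min\{18s,T\}$, so that $s\le k\le36s$. Let $L$, $\Delta$ and $U$ be the corresponding quantities in Algorithm 1.

For $m<\bar m$, let $u_m=(f_{m+1}-f^\circ)/2$ and $g_m=g(f_m/16,u_m)$. By Lemma 2, with probability at least $1-1/T$, the function $u_m$ belongs to $U$ and its sum of squares over the epoch is at most $19s\ell\le10L$. The same bound then holds within every block of the epoch.

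Apply Lemma 3, and use $g_m\le2$ on the failure events. With expectations taken over the history and a fresh context,
$$2^m\,\mathbb Eg_m\le112L+832\cdot2^m\omega(L/2^m,\Delta)+6\le C\big[L+T\omega(L/T,\Delta)\big].\tag{7}$$
The last step uses Lemma 1 with $\kappa=T/2^m$.

Apply Lemma 4 at each context, and put $A=\sum_{m\le\bar m}2^m\,\mathbb Eh_m$. The recursion for $h_m$ gives
$$A\le4+\frac23A+\frac{16}3\sum_{m<\bar m}2^m\,\mathbb Eg_m,$$
so $A\le12+16\sum_{m<\bar m}2^m\,\mathbb Eg_m$.

By (F3) and Lemma 4, a round of epoch $m$ has regret at most
$$4/T+2\,\mathrm{gap}_{f_m}(c_t,a_t)+h_m(c_t).$$
The budget rule keeps the sum of $\mathrm{gap}_{f_m}$ over each block at most $16B$. The function $h_m$ is determined before epoch $m$ begins. Therefore
$$\mathcal R(T)\le4+32BJ\bar m+JA\le C\log^3T\,\big[B+L+T\omega(L/T,\Delta)\big],$$
by (7). Since $L\le72s\ell$ and $\Delta\le432s\ell/B$, both bounds of the theorem follow from Lemma 1. ∎

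## Appendix C. Proof of Theorem 2

Put $\eta=s/T$ and $\Delta=s/B$. Fix a local problem $(P,f,\mu)$ with $I_\Delta\le\eta$ and $G\ge\omega(\eta,\Delta)/2$. Set
$$r=\max\{s-1,1\},\qquad M=\lceil T^2\log K\rceil,\qquad N=T^{16},$$
$$R=14\sqrt{\log T},\qquad\rho=\frac1{4R}\le\frac1{56},\qquad H=\frac{4s}\rho .$$

### C.1 The Instances

The arms have law $P$. The user covariate is independent of them. It consists of independent draws $u^1,\dots,u^M\sim\mu$ and independent uniform signs $\xi_{i,b,j}$, for $(i,b,j)\in[M]\times[r]\times[N]$. The features are
$$\varphi_0=f(x),\qquad\varphi_{i,b,j}=\xi_{i,b,j}\,u^i(x).$$
There are at most $T^{20}\log K$ of them, and we pad with zeros up to dimension $d$. This map is admissible. Rewards take values in $\{-1,1\}$, so the noise is 1-sub-Gaussian.

The *null instance* has mean reward $\rho f$ and is 1-sparse. Write $\mathbb P_0$ for the law of the interaction under it.

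For $i\in[M]$ and $v\in[N]^r$, let
$$W=\frac2{\sqrt r}\sum_{b\le r}\xi_{i,b,v_b}.$$
The *alternative $(i,v)$* has mean reward $\rho(f+Wu^i)$, and its signs are conditioned on $|W|\le R$. Its mean rewards lie in $[-1/2,1/2]$, and its coefficients are at most 1. For $s\ge2$ it is $s$-sparse. For $s=1$, replace each feature $\varphi_{i,1,j}$ by $(\varphi_0+2\varphi_{i,1,j})/3$, which makes the alternative 1-sparse.

Before conditioning, $W$ is symmetric, with $\mathbb EW^2=4$ and $\mathbb EW^4\le48$. Write $[W]$ for $W$ clipped to $[-R,R]$. The Paley–Zygmund, Hoeffding and Cauchy–Schwarz inequalities give, respectively,
$$\mathbb P(|W|\ge1)\ge\tfrac3{16},\qquad\mathbb P(|W|>R)\le2T^{-24},\qquad\mathbb E(W-[W])^2\le10T^{-12}.\tag{8}$$
Until the last step we work with the *clipped alternative*. It has unconditioned signs and mean reward $\rho(f+[W]u^i)$.

We also use the following fact. The $\chi^2$-divergence of a $\pm1$ variable with mean $y'$ from one with mean $y\in[-1/2,1/2]$ is
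$$\frac{(y'-y)^2}{1-y^2}\le\frac43(y'-y)^2.\tag{9}$$

### C.2 Some Index Receives Little Information

By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
$$\mathbb E\max_a\Big[\frac1M\sum_iu^i(X_a)^2-\sigma^2(X_a)\Big]\le\sqrt{\frac{\log K}{2M}}\le\frac1T .$$
By the definition of $I_\Delta$,
$$\mathbb E_0\,\sigma^2(X_{t,a_t})\le I_\Delta+\Delta\,\mathbb E_0\,\mathrm{gap}_f(X_t,a_t).$$
The regret bound on the null instance gives $\mathbb E_0\sum_t\mathrm{gap}_f(X_t,a_t)\le B/\rho$. Hence
$$\frac1M\sum_i\mathbb E_0\sum_tu_t^i(X_{t,a_t})^2\le1+s+\frac s\rho\le\frac H2 .$$
Fix an index $i$ whose term is at most $H/2$, and write $u_t=u^i_t(X_{t,a_t})$. Define
$$\chi_t=\mathbf 1\Big\{\sum_{t'<t}u_{t'}^2\le H\Big\}.$$
By Markov's inequality, $\mathbb P_0(\chi_t=1)\ge1/2$ for every $t$. Also, $\sum_t\chi_tu_t^2\le H+1\le5s/\rho$ on every sample path.

### C.3 The Policy Cannot Predict $W$

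Let $\mathbb Q$ be the law of the following experiment. The vector $v$ is uniform on $[N]^r$, contexts are drawn as under the null, and the reward in round $t$ has mean
$$\rho\big(f(X_{t,a_t})+\chi_t[W_t]u_t\big).$$
This is the clipped alternative, with the perturbation switched off once $\chi_t=0$.

Fix $t$. Let $p_b\in\mathbb R^N$ be the posterior of $v_b$ given the history before round $t$. We claim that
$$\mathbb E_{\mathbb Q}\|p_b\|_2^2\le\sqrt{e/N}.\tag{10}$$

By Jensen's inequality, it suffices to prove (10) for the posterior that is also given $v_{b'}$ for all $b'\ne b$. Fix these values. Let $\mathbb Q'$ be the same experiment with the $b$-th summand deleted from $W$. Let $\mathcal L_j$ be the likelihood ratio of the history under $v_b=j$ with respect to $\mathbb Q'$.

Clipping is 1-Lipschitz. In round $t'$, the two reward means therefore differ by at most $2\rho\chi_{t'}|u_{t'}|/\sqrt r$. By (9) and $r\ge s/2$, the conditional $\chi^2$-divergences $q_{t'}$ satisfy
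$$\sum_{t'}q_{t'}\le\frac43\cdot\frac{4\rho^2}r\cdot\frac{5s}\rho\le\frac{160}3\rho\le1$$
on every path. The process $\mathcal L_j^2/\prod_{t'}(1+q_{t'})$ is a $\mathbb Q'$-martingale with mean 1, so $\mathbb E_{\mathbb Q'}\mathcal L_j^2\le e$.

The posterior is proportional to $(\mathcal L_j)_j$, and the mixture over $j$ has density $N^{-1}\sum_j\mathcal L_j$ with respect to $\mathbb Q'$. The expected squared norm of the posterior is therefore
$$\frac1N\,\mathbb E_{\mathbb Q'}\frac{\sum_j\mathcal L_j^2}{\sum_j\mathcal L_j}\le\frac1N\,\mathbb E_{\mathbb Q'}\Big(\sum_j\mathcal L_j^2\Big)^{1/2}\le\sqrt{\frac eN}.$$
This proves (10).

Let $\overline W_t$ be the conditional mean of $[W_t]$ under $\mathbb Q$, given the history, $c_t$ and $a_t$. Given the history, the pair $(c_t,a_t)$ is independent of $v$. So the conditional mean of $W_t$ is
$$\frac2{\sqrt r}\sum_{b,j}p_b(j)\,\xi_{t,i,b,j}.$$
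The signs in round $t$ are independent of the history. The second moment of this expression is thus $\frac4r\sum_b\mathbb E_{\mathbb Q}\|p_b\|_2^2$. By (8) and (10),
$$\mathbb E_{\mathbb Q}\overline W_t^2\le8\sqrt e\,T^{-8}+20T^{-12}\le16T^{-8}.\tag{11}$$
From here on we use only the weaker bound $16T^{-7}$.

Given the history, $c_t$ and $a_t$, the means of $Y_t$ under $\mathbb Q$ and $\mathbb P_0$ differ by at most $\rho|\overline W_t|$. By the chain rule and (9), the Kullback–Leibler divergence of the law of the transcript under $\mathbb Q$ from its law under $\mathbb P_0$ is at most
$$T\cdot\tfrac43\rho^2\cdot16T^{-7}\le\tfrac18 .$$
Pinsker's inequality now gives
$$\mathbb Q(\chi_t=1)\ge\tfrac14\qquad\text{for all }t.\tag{12}$$

### C.4 Regret under the Alternatives

On the event $\{\chi_t=1\}$, the perturbation was on in all earlier rounds. So $\mathbb Q$ agrees there with the clipped alternative for uniform $v$, up to and including the choice of $a_t$.

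The regret in round $t$ of the clipped alternative is non-negative. It is also at least
$$\rho\Big[\max_a\big(f+[W_t]u_t^i\big)(X_{t,a})-\max_af(X_{t,a})\Big]-\rho\,[W_t]u_t .$$
Given the history and $v$, symmetry of $W_t$ shows that the bracket has mean $\frac12\mathbb E\,g(f,[W]u)$, where $X\sim P$, $u\sim\mu$ and $W$ are independent. The function $w\mapsto g(f,wu)$ is non-negative, even and convex, and hence non-decreasing in $|w|$. By (8), the mean of the bracket is at least $3G/32$.

For the second term,
$$\sum_t\rho\,\big|\mathbb E_{\mathbb Q}\,\chi_t[W_t]u_t\big|\le\sum_t\rho\,\mathbb E_{\mathbb Q}|\overline W_t|\le4\rho\,T^{-5/2}\le\tfrac12 .$$
Multiply the regret in round $t$ by $\chi_t$, sum over $t$, and use (12). It follows that some $v$ has regret at least $3\rho GT/128-1/2$ in the clipped alternative.

Finally, couple this clipped alternative with the alternative $(i,v)$ so that they agree unless $|W_t|>R$ for some $t$. The total regret in either is at most $T$. By (8), their expected regrets differ by at most $2T^{-22}\le1/2$. Since $G\ge\omega(\eta,\Delta)/2$ and $\rho=1/(56\sqrt{\log T})$, the theorem follows. ∎

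## Appendix D. Proof of Theorem 3

Write $\mathrm{rg}(u)=\max_au(X_a)-\min_au(X_a)$. Statement 2 trivially implies statement 1.

**Statement 1 implies statement 3.** Fix $P$, $f$, $u$ and $\tau$. Let $\theta\ge\tau$ be the quantity raised to the power $\alpha$ in (2). Since $\mathrm{rg}(u)\le2$, we may assume that $\theta\le1$ and that $\tau$ is below a suitable constant. Set
$$T=\lceil\tau^{-4/\alpha}\rceil,\qquad s=\lceil\theta T\rceil,\qquad d=\lceil T^{20}\log K\rceil .$$
The given policy has regret at most $B=CT^{1-\alpha}\log^C(dT)$ on 1-sparse instances. For small $\tau$,
$$\Delta:=\frac sB\ge\frac{\tau^{-3}}{C\log^C(dT)}\ge\tau^{-2}.$$

Consider the local problem with distribution $P$, base function $\tau f$, and $\mu$ the point mass at $u$. An arm with $\mathrm{gap}_f>\tau$ has $\Delta\,\mathrm{gap}_{\tau f}>1$, so it cannot attain the maximum in $I_\Delta$. Hence $I_\Delta\le\theta\le s/T$. Also, $g(\tau f,u)\ge\mathrm{rg}(u)-4\tau$. Theorem 2 therefore gives
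$$\frac{T\,\big(\mathbb E\,\mathrm{rg}(u)-4\tau\big)}{5000\sqrt{\log T}}-1\le Cs^\alpha T^{1-\alpha}\log^C(dT).$$
Divide by $T$. Since $s/T\le2\theta$, $1/T\le\tau\le\theta^\alpha$ and $\log(dT)\le C\log(1/\tau)$, we obtain (2).

**Statement 3 implies statement 2.** Consider a completed epoch $m$ of the greedy policy, of length $n=2^m$. Given the earlier epochs, its pairs $(c_t,a_t)$ are i.i.d. Let $(c,a)$ be a fresh copy.

Apply (4) to $((f-f^\circ)/2)^2$ for each $f\in\mathcal F_{18s}$, with $\delta=e^{-18s\ell}/T$, and combine this with Lemma 2. With probability at least $1-2/T$, the function $u_m=(f_{m+1}-f^\circ)/2$ satisfies
$$\mathbb E_{c,a}\,u_m(c,a)^2\le76s\ell/n .$$

Each arm with $\mathrm{gap}_{f_m}\le1/T$ is played with probability at least $1/K$. Apply (2) conditionally on $Z=z$, to $f_m(z,\cdot)$ and $u_m(z,\cdot)$ with $\tau=1/T$. Averaging over $z$ with Jensen's inequality gives
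$$\mathbb E_c\,\mathrm{rg}(u_m)\le C\log^CT\,\big(77Ks\ell/2^m\big)^\alpha .$$
By (F3), a round of epoch $m+1$ has regret at most $5/T+2\,\mathrm{rg}(u_m)$. Multiply by $2^{m+1}$ and sum over $m$. The first epoch and the failure events contribute $O(1)$. The total is at most $Cs^\alpha T^{1-\alpha}\log^C(dT)$. ∎

## Appendix E. Proofs for Section 7

### E.1 Upper Bounds in Theorem 4

Fix a local problem with $I_\Delta\le\eta$. Write $\sigma_a=\sigma(X_a)$, $\Gamma_a=\mathrm{gap}_f(X,a)$ and $i(X)=\max_a(\sigma_a^2-\Delta\Gamma_a)$. We have
$$g(f,u)\le2\max_a\big(|u(X_a)|-\Gamma_a\big)_+ .$$
Split the arms into two groups.

- If $\sigma_a^2\le2\Delta\Gamma_a$, then $\mathbb E_\mu(|u(X_a)|-\Gamma_a)_+\le\min\{\sigma_a,\Delta\}$. For $\Gamma_a>0$, this uses $(y-\Gamma_a)_+\le y^2/(4\Gamma_a)$.
- The other arms have $\sigma_a^2\le2i(X)$. The $\mu$-mean of the largest $|u(X_a)|$ among them is at most $\sqrt{2K\,i(X)}$.

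Since $\sigma_a\le1$, it follows that
$$G\le2\sum_a\mathbb E\min\{\sigma_a,\bar\Delta\}+3\sqrt{K\eta}.\tag{13}$$
This proves the general bound, and with it row B.

For the other rows, we use two facts. First, $i(X)\ge\sigma_a^2$ whenever arm $a$ maximizes $f$. Second, $f$ is odd and $\sigma$ is even.

*Row A.* Each of the two arms maximizes $f$ either in $X$ or in $-X$. So $\sigma_a^2\le i(X)+i(-X)$, and $\mathbb E\sigma_a^2\le(1+\nu)\eta$. Substitute this in (13).

*Row C.* Multiply the arms by independent uniform signs, which does not change their joint law. With probability at least $2^{-K}$ over the signs, $f(X_a)\ge0\ge f(X_b)$ for all $b\ne a$. The signs do not affect $\sigma_a$, so $\mathbb E\sigma_a^2\le2^K\eta$. Substitute this in (13).

*Row D.* If all arms have $\sigma_a>y$, then $i(X)\ge y^2$. By independence, $y^2\,\mathbb P(\sigma_1>y)^K\le\eta$. Hence
$$\mathbb E\min\{\sigma_1,\bar\Delta\}\le\int_0^{\bar\Delta}\min\big\{1,(\eta/y^2)^{1/K}\big\}\,dy .$$
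The integral is at most $3\eta^{1/K}\bar\Delta^{1-2/K}$ for $K\ge3$, and at most $\sqrt\eta\,\log(e/\eta)$ for $K=2$. ∎

### E.2 Lower Bounds in Theorem 4

Let the arms take values in $\{\pm e_1,\pm e_2\}$, where $e_1,e_2$ are standard basis vectors. Let $\mathcal E$ be the event that some arm equals $e_1$ and some arm equals $\pm e_2$. Put
$$p_1=P(\mathcal E),\qquad p_0=P(\text{no arm equals }e_1).$$
For $\delta\in(0,1]$, take $f(x)=\delta x_1/2$, and let $\mu$ be the point mass at $u(x)=\delta x_2$.

On $\mathcal E$ we have $g(f,u)\ge\delta/2$, so $G\ge\delta p_1/2$. We always have $I_\Delta\le\delta^2$. If $\delta\le\Delta/2$, then $i(X)=0$ whenever some arm equals $e_1$, and so $I_\Delta\le\delta^2p_0$. Thus the choice
$$\delta=\max\Big\{\sqrt\eta,\ \min\big\{\bar\Delta/2,\sqrt{\eta/p_0}\big\}\Big\}$$
gives $I_\Delta\le\eta$. It remains to find, in each row, a distribution with $\delta p_1\ge\psi/C$.

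*Row A.* Take $(e_1,e_2)$ with probability $\nu/(1+\nu)$, and its negative otherwise. Then $p_1\ge1/2$ and $p_0\le1/\nu$.

*Row B.* Take $\pm(e_1,-e_1,e_2,\dots,e_2)$ with equal probabilities. Then $p_1=1$ and $p_0=0$.

*Row C.* Let each arm be $\pm e_2$ with probability $1/K$ and $\pm e_1$ otherwise, with a uniform sign. Then $p_0=2^{-K}(1+1/K)^K\le e\,2^{-K}$. Considering the event that the first arm is $e_1$ and another is $\pm e_2$ gives
$$p_1\ge\tfrac12(1-1/K)\big(1-(1-1/K)^{K-1}\big)\ge\tfrac18 .$$

*Row D.* Let each arm be $e_2$ with probability $q=\frac12\min\{1,(\eta/\bar\Delta^2)^{1/K}\}$, and $e_1$ otherwise. Then $p_1\ge q/2$ and $p_0=q^K$. If $\eta\le\bar\Delta^2$, then $\delta\ge\bar\Delta/2$, so $\delta p_1\ge\eta^{1/K}\bar\Delta^{1-2/K}/8\ge\psi/16$. Otherwise $\delta p_1\ge\sqrt\eta/4\ge\psi/8$. ∎

### E.3 Proof of Corollary 2

**Upper bound.** Let $V$ consist of all bounded odd functions on $[-1,1]^d$. Define $f_\beta(x)$ by clipping $x^\top\beta$ to $[-1,1]$. Facts (F1)–(F3) still hold, and the proof of Theorem 1 uses nothing else about the models. Now apply Theorem 4, noting that $s\le T\psi(s/T,s/B)$.

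**Lower bound.** Apply Appendix C to the local problems of Section E.2, and show the agent only the vectors $\varphi(Z,X_a)$. In rows A and B, these vectors inherit the symmetry condition, because $\varphi(z,\cdot)$ is odd and $Z$ is independent of $X$.

In rows C and D, the vectors must be independent across arms. Since $\mu$ is a point mass, we may take $M=1$. Give each arm its own independent array of signs, and hence its own variable $W_a$. In the alternative, condition each array on $|W_a|\le R$. The feature vectors are then i.i.d. across arms, and in row C they are symmetric. The proof in Appendix C changes in three places.

1. Bound (11) holds for each fixed arm. For the chosen arm, it therefore holds with $16KT^{-8}\le16T^{-7}$, which is the bound used afterwards.

2. On $\mathcal E$, the bracket in Section C.4 is non-negative, because the arm equal to $e_1$ is unperturbed. It is at least $\delta/2$ when a given arm $a$ equal to $\pm e_2$ has $[W_a]u(X_a)\ge\delta$, which happens with probability at least $3/32$. Off $\mathcal E$, its mean given the arms is non-negative by Jensen's inequality. So $G$ is replaced by $\delta p_1/2\ge\psi/C$.

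3. The coupling error becomes $2KT^{-22}\le1/2$.

This gives the stated bound. ∎
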